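# Denoising Pathways: A Short Proof of the Multipath Multitask Learning Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In multipath multitask learning, each task assembles its representation by picking one module from every layer of a shared network. Li and Oymak (2023) bounded the excess risk of this scheme by the Gaussian complexities of the modules actually used. Their proof turns each complexity into a covering number by Sudakov minoration, composes the covers, and returns to complexities through Dudley's entropy integral. We prove the theorem without this round trip. The main observation is that the activations of a network can be recovered from Gaussian noise by least squares, one layer at a time, and that the squared errors simply add. Jensen's inequality and a telescoping sum then give a chain rule for any depth. The only results we quote are symmetrization and McDiarmid's inequality. Our bound implies the original one, including its explicit form, and has a milder dependence on depth.

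## 1 Introduction

Multitask learning (MTL) saves data by letting related tasks share a representation (Caruana 1997). When the tasks are many and varied, one representation may not suit them all. Architectures such as PathNet (Fernando et al. 2017) therefore keep several modules in each layer of a *supernet* and give each task its own *pathway* through them.

Li and Oymak (2023) gave this idea a statistical foundation. Their main theorem considers $T$ tasks with $N$ samples each. It shows that every task pays for its own prediction head and pathway, that the cost of the modules is spread over all $NT$ samples, and that unused modules cost nothing. The theorem is stated in terms of Gaussian complexities, yet its proof is carried out in terms of covering numbers. This raises a question.

> **Q:** Can the complexities of the layers be combined directly, without covering anything?

We show that they can, by working with the error of denoising. Our contributions are the following.

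- **Denoising composes.** Observe the activations of all layers in Gaussian noise, and fit the layers in order by least squares. Expanding one square shows that each layer adds at most a multiple of its Gaussian width to the error inherited from the previous layer (Lemma 1). This calculation replaces both Sudakov minoration and the composition of covers.

- **An elementary chain rule.** Repeating the observation with less and less noise bounds the Rademacher complexity of the whole network by the sum of the layer widths, up to a depth factor and one logarithm (Theorem 2).

- **The full theorem.** One union bound over pathway assignments then gives the result of Li and Oymak, including its dependence on the used modules only (Theorem 1). The leading constant falls from $768$ to $58$. For $1$-Lipschitz modules in $L$ layers, the depth factor falls from $L+1$ to $\sqrt{L+1}$.

## 2 Setup and Problem Formulation

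**Notation.** We write $[K]=\{1,\dots,K\}$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean, and a tuple of vectors is treated as one long vector. The letter $g$ denotes a standard Gaussian vector, and $\varepsilon$ denotes a vector of independent uniform signs. As usual, suprema are taken to be measurable.

**Setup.** Task $t\in[T]$ has $N$ samples $(x_{ti},y_{ti})\in\mathcal X\times\mathbb R$ drawn from a distribution $\mathcal D_t$. All $NT$ samples are independent. Layer $\ell\in[L]$ of the supernet holds $K_\ell$ modules $\psi_\ell^1,\dots,\psi_\ell^{K_\ell}$ from a class $\Psi_\ell$ of vector-valued maps. Task $t$ has a real-valued head $h_t\in\mathcal H$ and a pathway $\alpha_t\in\mathcal A=[K_1]\times\dots\times[K_L]$. It predicts with
$$f_t=h_t\circ\psi_L^{\alpha_t[L]}\circ\dots\circ\psi_1^{\alpha_t[1]}.$$
Put $\mathcal X_0=\mathcal X$ and $\mathcal X_\ell=\{\psi(x):\psi\in\Psi_\ell,\ x\in\mathcal X_{\ell-1}\}$. The input space of $\Psi_\ell$ is $\mathcal X_{\ell-1}$, and that of $\mathcal H$ is $\mathcal X_L$.

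**Problem: Multipath MTL.** A hypothesis $f\in\mathcal F$ specifies all modules, all heads, and the assignment $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_T)\in\mathcal A^T$. Its empirical and population risks are
$$\widehat{\mathcal L}(f)=\frac1{NT}\sum_{t=1}^T\sum_{i=1}^N\operatorname{loss}(f_t(x_{ti}),y_{ti}),\qquad \mathcal L(f)=\mathbb E\,\widehat{\mathcal L}(f).$$
Let $\hat f$ and $f^\star$ minimize $\widehat{\mathcal L}$ and $\mathcal L$ over $\mathcal F$, respectively. We study the excess risk $\mathcal R(\hat f)=\mathcal L(\hat f)-\mathcal L(f^\star)$.

An assignment $\boldsymbol\alpha$ uses $K_\ell(\boldsymbol\alpha)=|\{\alpha_t[\ell]:t\in[T]\}|$ modules of layer $\ell$. We write $\hat K_\ell=K_\ell(\hat{\boldsymbol\alpha})$, where $\hat{\boldsymbol\alpha}$ is the assignment of $\hat f$.

## 3 Main Results

**Definition 1 (Worst-case Gaussian complexity).** For a class $\mathcal Q$ of vector-valued maps with input space $\mathcal Z$, let
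$$\widetilde{\mathcal G}_n(\mathcal Q)=\sup_{v_1,\dots,v_n\in\mathcal Z}\ \mathbb E\sup_{q\in\mathcal Q}\frac1n\sum_{i=1}^n\langle g_i,q(v_i)\rangle,$$
where the $g_i$ are independent.

We use the two assumptions of Li and Oymak, with a constant $\Gamma>0$.

**Assumption 1.** Every map in $\Psi_1,\dots,\Psi_L$ and $\mathcal H$ is $\Gamma$-Lipschitz.

**Assumption 2.** For every $y$, the function $\operatorname{loss}(\cdot,y)$ is $\Gamma$-Lipschitz and takes values in $[0,1]$.

### 3.1 Results for Multipath Multitask Learning

Let $D\in[0,\infty]$ be the supremum of $|f_t(x)|$ over all $f\in\mathcal F$, $t\in[T]$ and $x\in\mathcal X$. Set
$$B=\min\{1,2\Gamma D\},\qquad \Lambda=\Big(\sum_{j=0}^L\Gamma^{2j}\Big)^{1/2}.$$

**Theorem 1.** *Under Assumptions 1 and 2, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathcal R(\hat f)\le14\,\Gamma\Lambda\log_2(2NT)\Big(\widetilde{\mathcal G}_N(\mathcal H)+\sum_{\ell=1}^L\sqrt{2\hat K_\ell}\;\widetilde{\mathcal G}_{NT}(\Psi_\ell)\Big)+B\sqrt{\frac{2\log|\mathcal A|}{N}+\frac{2\log(1/\delta)}{NT}}.\tag{1}$$

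Since $B\le1$, this is Theorem 1 of Li and Oymak (2023) with all suppressed factors displayed. Two remarks complete the comparison.

- **Explicit constants.** In their appendix (Theorem 5), Li and Oymak assume $D<\infty$, set $\Gamma^\dagger=\sum_{j=0}^L\Gamma^j$, and bound the excess risk by
$$768\,\Gamma\bigg(\frac D{NT}+D\sqrt{\frac{\log|\mathcal A|}N}+\Gamma^\dagger\log(NT)\Big(\widetilde{\mathcal G}_N(\mathcal H)+\sum_{\ell=1}^L\sqrt{K_\ell}\,\widetilde{\mathcal G}_{NT}(\Psi_\ell)\Big)\bigg)+2\sqrt{\frac{\log(2/\delta)}{NT}}.$$
This also follows from (1). For $NT=1$ their bound exceeds $1$ and is trivial. For $NT\ge2$ we have $14\sqrt2\log_2(2NT)\le58\log(NT)$, $\Lambda\le\Gamma^\dagger$ and $\hat K_\ell\le K_\ell$. The last term of (1) is at most $3\Gamma D\sqrt{\log|\mathcal A|/N}+\sqrt{2\log(1/\delta)/(NT)}$.

- **Dependencies.** The bound (1) does not need $D$ to be finite. Its depth factor $\Lambda$ is the Euclidean norm of $(1,\Gamma,\dots,\Gamma^L)$, whereas $\Gamma^\dagger$ is the sum of these entries.

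### 3.2 A Chain Rule via Denoising

Once the pathways are fixed, the supernet acts on the whole dataset as an ordinary composition of layers. We treat such compositions in general.

Let $\mathcal Z_0,\dots,\mathcal Z_m$ be subsets of Euclidean spaces, and fix $z_0\in\mathcal Z_0$. For $\ell\in[m]$, let $\mathcal Q_\ell$ be a nonempty family of $\Gamma$-Lipschitz maps $\mathcal Z_{\ell-1}\to\mathcal Z_\ell$ whose Gaussian width satisfies
$$\mathbb E\sup_{q\in\mathcal Q_\ell}\langle g,q(v)\rangle\le w_\ell\qquad\text{for all }v\in\mathcal Z_{\ell-1}.\tag{2}$$
A *trajectory* is a tuple $z=(z_1,\dots,z_m)$ in which each $z_\ell$ equals $q(z_{\ell-1})$ for some $q\in\mathcal Q_\ell$. Put $W=\sum_{\ell=1}^m w_\ell$ and $\Lambda^2=\sum_{j=0}^{m-1}\Gamma^{2j}$. This agrees with the earlier $\Lambda$ when $m=L+1$.

**Theorem 2.** *For every $1$-Lipschitz map $F:\mathcal Z_m\to\mathbb R^n$,*
$$\mathbb E\sup_{\text{trajectories }z}\langle\varepsilon,F(z_m)\rangle\le7\Lambda W\log_2(2n).$$

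To prove this, we estimate the maximizing trajectory from a sequence of noisy observations, halving the error $r$ each time. Each new estimate moves the output by $O(r)$. The observations made so far carry $O((\Lambda W/r)^2)$ units of information about $\varepsilon$, so the move has correlation $O(\Lambda W)$ with $\varepsilon$. After $O(\log n)$ moves, the remaining error is small enough for Cauchy–Schwarz.

The table shows what becomes of each step in the original proof.

| Step | Li and Oymak (2023) | This paper |
|---|---|---|
| From risk to complexity | Symmetrization, McDiarmid | Same |
| Removing the loss | Contraction lemma | Not needed |
| From signs to Gaussians | Rademacher–Gaussian comparison | Not needed |
| Using and composing module complexities | Sudakov minoration, and covers of all modules in metrics that depend on their hidden inputs | Expanding a square (Lemma 1) |
| Summing over scales | Dudley's entropy integral | Jensen's inequality (Lemma 2) and a telescoping sum |
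| Unequal module loads | Repeating inputs | Same |
| Pathways and $\hat K_\ell$ | An entropy term and a separate model selection lemma | One union bound |

## 4 Related Work

- **Chain rules.** To our knowledge, the original proof is the only earlier proof of the multipath bound. It extends the two-layer argument of Tripuraneni, Jordan, and Jin (2020), which also combines Sudakov minoration with Dudley's integral. We keep two ideas of Li and Oymak: repeating inputs to compare sample sizes (their Lemma 3), and a union bound to adapt to the used modules (their Lemma 4). The chain rules of Maurer (2016) and Chu and Raginsky (2023) rest on the majorizing measure theorem and the Bednorz–Latała theorem. They also involve an average of difference quotients that does not appear in Theorem 1.

- **Layerwise arguments.** Comparing with the true layer evaluated at an approximate input is familiar from the covering argument of Bartlett, Foster, and Telgarsky (2017). For a single layer, the calculation in Lemma 1(a) is the classical basic inequality of least squares; see Chatterjee (2014) and Bellec (2018) for refinements. Our contribution is to run this inequality through the layers and derive a chain rule from it. Fathollah Pour and Ashtiani (2022) control compositions by inserting Gaussian noise into the network itself. Our noise appears only in the analysis.

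- **Information, estimation and suprema.** Lemma 2 is a form of the decoupling inequality of Russo and Zou (2020) and Xu and Raginsky (2017), proved by the Donsker–Varadhan change of measure. It bounds information by accumulated prediction error, in the spirit of Duncan (1970). Asadi, Abbe, and Verdú (2018) chained such inequalities, and Zhou, Tian, and Liu (2022) did so along random approximations. Pathak and Zhivotovskiy (2026) and Zadik (2026) express Gaussian width as an integrated least squares error. Closest to our multiscale step, Khribch and Chérief-Abdellatif (2026) bound correlations with sub-Gaussian vectors by an integrated Bayes risk. The principle that good denoising forces small complexity is therefore not ours. We prove the dyadic version that we need, with explicit estimators in place of posterior means.

## 5 Discussion

The multipath bound follows from the fact that least squares errors add across Lipschitz layers. The proof is still a chaining argument, and the logarithm in (1) counts its scales, but it builds no nets and uses no Gaussian comparison theorem. Lemma 1 bounds a noise term by the width of an entire layer. It would be interesting to see whether localizing that step gives faster rates for multipath learning.

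## Organization of the Appendix

Appendix A states the two results we quote. Appendix B proves two lemmas, then Theorem 2, then Theorem 1.

## A Useful Facts

Let $\xi_1,\dots,\xi_n$ be independent, but not necessarily identically distributed.

- **Symmetrization** (Mohri, Rostamizadeh, and Talwalkar 2018, proof of Theorem 3.3, which needs only independence). For a uniformly bounded class $\mathcal U$ of real functions,
$$\mathbb E\sup_{u\in\mathcal U}\sum_i\big(\mathbb Eu(\xi_i)-u(\xi_i)\big)\le2\,\mathbb E\sup_{u\in\mathcal U}\sum_i\varepsilon_iu(\xi_i).$$

- **McDiarmid's inequality** (McDiarmid 1989). Suppose that changing one argument changes $\Xi(\xi_1,\dots,\xi_n)$ by at most $c$. Then, for $\eta\in(0,1)$, we have $\Xi\le\mathbb E\,\Xi+c\sqrt{n\log(1/\eta)/2}$ with probability at least $1-\eta$.

## B Proofs in Section 3

### B.1 Supporting Lemmas

We work in the setting of Section 3.2, with the families $\mathcal Q_\ell$ finite for now. Give layer $\ell$ the weight $a_\ell=\Gamma^{2(m-\ell)}$, so that
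$$a_m=1,\qquad \Gamma^2a_\ell=a_{\ell-1},\qquad \sum_{\ell=1}^ma_\ell=\Lambda^2.$$
Write $Mz=(a_1z_1,\dots,a_mz_m)$. An *observation* of a trajectory $z$ at level $s>0$ is $Y=sMz+g$. From it we estimate $z$ one layer at a time:
$$\hat z_0=z_0,\qquad \hat z_\ell=\operatorname*{arg\,min}_{u\in\{q(\hat z_{\ell-1})\,:\,q\in\mathcal Q_\ell\}}\|Y_\ell-sa_\ell u\|.\tag{3}$$
Ties are broken by a fixed ordering of $\mathcal Q_\ell$. The estimate $\hat z$ is itself a trajectory.

**Lemma 1 (Denoising composes).** *For all trajectories $z,z'$, all $s>0$ and all $\ell\in[m]$:*

*(a) the estimate (3) satisfies $a_\ell\,\mathbb E\|\hat z_\ell-z_\ell\|^2\le2W/s$;*

*(b) $\sqrt{a_\ell}\,\|z'_\ell-z_\ell\|\le\sqrt{2\pi}\,\Lambda W$.*

**Proof.** Choose $q\in\mathcal Q_\ell$ with $z_\ell=q(z_{\ell-1})$.

(a) The point $u=q(\hat z_{\ell-1})$ is a candidate in (3), so
$$\|g_\ell+sa_\ell(z_\ell-\hat z_\ell)\|^2\le\|g_\ell+sa_\ell(z_\ell-u)\|^2.$$
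Expand both squares, divide by $s^2a_\ell$, and use $\|u-z_\ell\|\le\Gamma\|\hat z_{\ell-1}-z_{\ell-1}\|$. This gives
$$a_\ell\|\hat z_\ell-z_\ell\|^2\le a_{\ell-1}\|\hat z_{\ell-1}-z_{\ell-1}\|^2+\frac2s\langle g_\ell,\hat z_\ell-u\rangle.$$
The noise $g_\ell$ is independent of $\hat z_{\ell-1}$. Hence $\mathbb E\langle g_\ell,u\rangle=0$, and $\mathbb E\langle g_\ell,\hat z_\ell\rangle\le w_\ell$ by (2). Take expectations and sum over the layers up to $\ell$.

(b) Now let $u=q(z'_{\ell-1})$. By (2),
$$\frac{\|z'_\ell-u\|}{\sqrt{2\pi}}=\mathbb E\max\{\langle g,z'_\ell\rangle,\langle g,u\rangle\}\le w_\ell.$$
Since $\sqrt{a_\ell}\le\Lambda$, the triangle inequality gives $\sqrt{a_\ell}\|z'_\ell-z_\ell\|\le\sqrt{a_{\ell-1}}\|z'_{\ell-1}-z_{\ell-1}\|+\sqrt{2\pi}\Lambda w_\ell$. Sum again. ∎

The second lemma says that observations whose means can be predicted well reveal little about $\varepsilon$.

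**Lemma 2 (Correlation and prediction error).** *Let $\varepsilon\in\{\pm1\}^n$ and $g^1,\dots,g^j$ be independent. Let $Y^i=\mu^i+g^i$, where $\mu^i$ is a function of $\varepsilon$. Let $\nu^i$ be a bounded measurable function of $Y^1,\dots,Y^{i-1}$, and let $\Delta\in\mathbb R^n$ be a bounded measurable function of $Y=(Y^1,\dots,Y^j)$. Then*
$$\big(\mathbb E\langle\varepsilon,\Delta\rangle\big)^2\le\mathbb E\|\Delta\|^2\cdot\sum_{i=1}^j\mathbb E\|\mu^i-\nu^i\|^2.$$

**Proof.** Let $\gamma$ be the standard Gaussian density. Given $\varepsilon$, the vector $Y$ has density $p_\varepsilon(y)=\prod_i\gamma(y^i-\mu^i)$. The function $p(y)=\prod_i\gamma(y^i-\nu^i(y))$ does not involve $\varepsilon$. It is also a probability density, as one sees by integrating out $y^j,\dots,y^1$ in that order. Since $\cosh x\le e^{x^2/2}$, for every real $\lambda$,
$$\mathbb E\Big[\frac{p(Y)}{p_\varepsilon(Y)}\,e^{\lambda\langle\varepsilon,\Delta\rangle-\lambda^2\|\Delta\|^2/2}\Big]=\int p(y)\,\mathbb E_\varepsilon\big[e^{\lambda\langle\varepsilon,\Delta(y)\rangle-\lambda^2\|\Delta(y)\|^2/2}\big]\,dy\le1.$$
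Moreover, $g^i$ is independent of $\mu^i-\nu^i$, so
$$2\,\mathbb E\log\frac{p_\varepsilon(Y)}{p(Y)}=\sum_i\mathbb E\big[\|g^i+\mu^i-\nu^i\|^2-\|g^i\|^2\big]=\sum_i\mathbb E\|\mu^i-\nu^i\|^2.$$
Jensen's inequality applied to the first display now gives
$$2\lambda\,\mathbb E\langle\varepsilon,\Delta\rangle\le\lambda^2\,\mathbb E\|\Delta\|^2+\sum_i\mathbb E\|\mu^i-\nu^i\|^2.$$
Optimizing over $\lambda$ proves the claim. ∎

### B.2 Proof of Theorem 2

It suffices to bound $\mathbb E\langle\varepsilon,F(Z_m)\rangle$ for an arbitrary trajectory $Z$ chosen as a function of $\varepsilon$. The $2^n$ values of $Z$ use finitely many maps, so we discard the others and take each $\mathcal Q_\ell$ finite. We may assume $0<W<\infty$, because for $W=0$ Lemma 1(b) leaves only one trajectory.

Set
$$r_j=2^{-j}\sqrt{2\pi}\,\Lambda W,\qquad s_j=2W/r_j^2,\qquad J=\lfloor\log_4n\rfloor.$$
Let $Z^0$ be any fixed trajectory. For $j\ge1$, let $Z^j$ be the estimate (3) computed from $Y^j=s_jMZ+g^j$, where $g^j$ is fresh noise. Apply Lemma 1 conditionally on $\varepsilon$, using part (b) for $j=0$ and part (a) for $j\ge1$. We obtain
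$$a_\ell\,\mathbb E\|Z^j_\ell-Z_\ell\|^2\le r_j^2\qquad\text{for all }j\ge0,\ \ell\in[m].\tag{4}$$

Let $\Delta^j=F(Z^j_m)-F(Z^{j-1}_m)$. Since $\mathbb E\langle\varepsilon,F(Z^0_m)\rangle=0$,
$$\mathbb E\langle\varepsilon,F(Z_m)\rangle=\sum_{j=1}^J\mathbb E\langle\varepsilon,\Delta^j\rangle+\mathbb E\langle\varepsilon,F(Z_m)-F(Z^J_m)\rangle.$$
By Cauchy–Schwarz and (4), the last term is at most $\sqrt n\,r_J\le2r_0\le7\Lambda W$.

For the $j$-th term of the sum, use Lemma 2 with $\mu^i=s_iMZ$ and $\nu^i=s_iMZ^{i-1}$. By (4),
$$\mathbb E\|\Delta^j\|^2\le(r_j+r_{j-1})^2=9r_j^2,$$
$$\sum_{i=1}^j\mathbb E\|\mu^i-\nu^i\|^2\le\sum_{i=1}^js_i^2\Lambda^2r_{i-1}^2=\sum_{i=1}^j\frac{16\Lambda^2W^2}{r_i^2}\le\frac{64\Lambda^2W^2}{3r_j^2}.$$
Hence $\mathbb E\langle\varepsilon,\Delta^j\rangle\le\sqrt{192}\,\Lambda W\le14\Lambda W$. The total is at most $(14J+7)\Lambda W\le7\Lambda W\log_2(2n)$. ∎

### B.3 Proof of Theorem 1

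Let $n=NT$. Fix an assignment $\boldsymbol\alpha\in\mathcal A^T$, let $\mathcal F_{\boldsymbol\alpha}$ be the set of hypotheses with this assignment, and put
$$C(\boldsymbol\alpha)=\widetilde{\mathcal G}_N(\mathcal H)+\sum_{\ell=1}^L\sqrt{2K_\ell(\boldsymbol\alpha)}\;\widetilde{\mathcal G}_n(\Psi_\ell).$$

**• Step 1: The widths of the layers.** Condition on the data. Let $z_0$ be the tuple of all $n$ inputs, and take $m=L+1$, $\mathcal Z_\ell=\mathcal X_\ell^n$ for $\ell\le L$, and $\mathcal Z_m=\mathbb R^n$. For $\ell\le L$, a map in $\mathcal Q_\ell$ is given by a choice of the modules of layer $\ell$, and applies $\psi_\ell^{\alpha_t[\ell]}$ to each entry of task $t$. A map in $\mathcal Q_m$ likewise applies a head $h_t$ to each entry of task $t$. All these maps are $\Gamma$-Lipschitz. The endpoints $z_m$ of trajectories are exactly the prediction vectors of the hypotheses in $\mathcal F_{\boldsymbol\alpha}$.

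The supremum in (2) splits into a sum over heads or over modules, because these are chosen separately. We may therefore take $w_m=TN\,\widetilde{\mathcal G}_N(\mathcal H)$. For $\ell\le L$, the width is at most $\sum_kn_k\widetilde{\mathcal G}_{n_k}(\Psi_\ell)$. Here $k$ runs over the $K_\ell(\boldsymbol\alpha)$ used modules, module $k$ receives $n_k$ entries, and $\sum_kn_k=n$.

To compare sample sizes, take any $n_k$ inputs, repeat each $b=\lfloor n/n_k\rfloor\ge n/(2n_k)$ times, and pad the list to length $n$. By Jensen's inequality, deleting the padding cannot increase the expected supremum. The $b$ Gaussian vectors attached to one input sum to $\sqrt b$ times a standard one. Thus $n\widetilde{\mathcal G}_n(\Psi_\ell)\ge\sqrt b\,n_k\widetilde{\mathcal G}_{n_k}(\Psi_\ell)$, and Cauchy–Schwarz gives
$$\sum_kn_k\widetilde{\mathcal G}_{n_k}(\Psi_\ell)\le n\widetilde{\mathcal G}_n(\Psi_\ell)\sum_k\sqrt{\frac{2n_k}n}\le n\sqrt{2K_\ell(\boldsymbol\alpha)}\;\widetilde{\mathcal G}_n(\Psi_\ell).$$
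So (2) holds with $W=nC(\boldsymbol\alpha)$, whatever the data.

**• Step 2: One union bound.** Define
$$\Xi_{\boldsymbol\alpha}=\sup_{f\in\mathcal F_{\boldsymbol\alpha}}\big[\mathcal L(f)-\widehat{\mathcal L}(f)\big]-\big[\mathcal L(f^\star)-\widehat{\mathcal L}(f^\star)\big].$$
The second bracket has mean zero. Apply symmetrization to the independent samples $(t,x_{ti},y_{ti})$, and then Theorem 2 to the $1$-Lipschitz map $F(v)=\Gamma^{-1}(\operatorname{loss}(v_{ti},y_{ti}))_{t,i}$. This gives
$$\mathbb E\,\Xi_{\boldsymbol\alpha}\le\frac{2\Gamma}n\,\mathbb E\sup_z\langle\varepsilon,F(z_m)\rangle\le14\,\Gamma\Lambda\log_2(2n)\,C(\boldsymbol\alpha).$$

On any one sample, the losses of $f$ and $f^\star$ differ by at most $B$. Replacing a sample therefore changes $\Xi_{\boldsymbol\alpha}$ by at most $2B/n$. Use McDiarmid's inequality with $\eta=\delta/|\mathcal A|^T$ and take a union bound. With probability at least $1-\delta$, every $\boldsymbol\alpha\in\mathcal A^T$ satisfies
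$$\Xi_{\boldsymbol\alpha}\le14\,\Gamma\Lambda\log_2(2n)\,C(\boldsymbol\alpha)+B\sqrt{\frac{2T\log|\mathcal A|+2\log(1/\delta)}n}.$$
Finally, $\widehat{\mathcal L}(\hat f)\le\widehat{\mathcal L}(f^\star)$ implies $\mathcal R(\hat f)\le\Xi_{\hat{\boldsymbol\alpha}}$. Taking $\boldsymbol\alpha=\hat{\boldsymbol\alpha}$ gives (1). ∎
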